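# A Short Proof of the Impossibility of $n-1$-Strong-Equilibrium for Binary Consensus When $n$ Is Even

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacob-Fanani and Harel showed that, for uniformly distributed inputs and an even number $n$ of rational agents, no algorithm for binary consensus is an $n-1$-strong-equilibrium, whatever the topology. We prove this theorem by expanding one product, with no induction and no case analysis.

For odd $n$ and uniform inputs, the same expansion recovers their result that any such equilibrium decides on the parity of the inputs.

## I. INTRODUCTION

In binary consensus, each of $n\ge2$ nodes receives one of two values as input. All nodes must decide (*termination*) on a common value (*agreement*), and if all inputs are equal they must decide on that input (*validity*). Rational nodes also have preferences over the decision, and they leave the algorithm when doing so pays. Abraham, Dolev and Halpern [4] studied such agents for leader election, and Afek *et al.* [1] for consensus and other tasks.

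We work in the model of [1, 2], and write the two values as $-1$ and $1$ in place of $0$ and $1$. The network is arbitrary, with node set $V$. The algorithm may be randomized, and the inputs are independent of its coins. If the network is asynchronous, fix any scheduler that sees only the execution.

**Definition 1** (Preference). *A node prefers the value $b$ if its utility is $1$ when the nodes agree on $b$, and $0$ otherwise.*

**Definition 2** ($k$-Strong-Equilibrium). *An algorithm $A$ is a $k$-strong-equilibrium if, whatever the preferences, no coalition of at most $k$ nodes can raise the expected utility of any of its members by deviating from $A$ while the other nodes follow it.*

The preferences are not an input to $A$. In [2] the equilibrium inequality is applied conditionally on the coalition's true inputs. Averaging over those inputs gives the unconditional inequality, which is all that Sections II and III use.

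Jacob-Fanani and Harel [2] prove the impossibility theorem by backward induction on the number of ones that a coalition claims to hold, splitting into cases by parity and by the honest node's input. The simplest earlier proof that we know is due to Harel, Jacob-Fanani, Sulamy and Afek [3], who also treat non-uniform and multi-valued inputs. For uniform binary inputs it has three stages:

1. The distribution of the decision given $n-1$ inputs does not depend on their values (Lemma 3.5 there).
2. That distribution is uniform (Lemma 3.6 and Theorem 3.4).
3. By induction on the number of ones, the decision is the XOR of the inputs, which violates validity for even $n$ (Theorem 3.1 and Corollary 3.2).

We keep the observation of the first stage, reprove it, and replace the other two stages by a single equation. The contradiction is reached without computing the distribution of the decision and without determining the decision on any non-unanimous input.

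The algebraic tools are classical. An output that is independent of every small set of inputs is called *correlation-immune* [5], or *resilient* when it is also unbiased [6]. The passage from this independence to the vanishing expectations of Lemma 1.1 is the easy direction of the Xiao–Massey criterion [7]. The product that we expand is the standard polynomial for a point of the cube [8, Chapter 1]. Our contribution is to apply it at the two unanimous inputs. The proofs below rely on no cited result.

We prove the impossibility theorem (II), read off the odd case from the same equation (III), and check two variations of the model (IV). The analysis in [2] of a ring algorithm against $n-2$ cheaters is a separate matter and is not treated here.

## II. IMPOSSIBILITY WHEN $n$ IS EVEN

Only one kind of deviation is needed, a special case of the input cheating of [2].

**Definition 3** (Pretending). *A coalition $C$ pretends $j\in\{-1,1\}^C$ if each $v\in C$ discards its input and runs $A$ with input $j(v)$.*

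As in [2], the coalition is paid according to the value on which this run agrees.

**Theorem 1** (Impossibility). *Let $n$ be even and let the input vector be uniform on $\{-1,1\}^V$. Then in no topology is there an algorithm for binary consensus that is an $n-1$-strong-equilibrium.*

*Proof.* Suppose that $A$ is such an algorithm, and let every node prefer $1$. Our notation is:

1. $I(v)$ is the input of node $v$, and $I(C)$ is the vector of inputs of $C\subseteq V$.
2. $\chi_C=\prod_{v\in C}I(v)$, with $\chi_\emptyset=1$.
3. $D\in\{-1,1\}$ is the decision when all nodes follow $A$, and $\mu=\mathbb E[D]$.

The utility is $(1+D)/2$, so a coalition gains exactly when it raises the expected decision above $\mu$.

**Lemma 1.1.** *For every proper subset $C$ of $V$, we have $\mathbb E[(D-\mu)\chi_C]=0$.*

*Proof.* For $C=\emptyset$ this is the definition of $\mu$. Otherwise, let $C$ pretend some $j$. Since the inputs are independent, the resulting run is distributed as an honest run conditioned on $I(C)=j$. The coalition cannot gain, so

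$$\mathbb E[D-\mu\mid I(C)=j]\le 0\quad\text{for every } j.$$

These numbers average to $\mathbb E[D-\mu]=0$, so each of them is $0$. The lemma follows because $\chi_C$ is determined by $I(C)$. ∎

Let $t\in\{-1,1\}$. The product

$$\prod_{v\in V}\big(1+t\,I(v)\big)=\sum_{C\subseteq V}t^{|C|}\chi_C$$

is zero unless all inputs equal $t$. That event has probability $2^{-n}$. On it the product is $2^n$, and $D=t$ by validity. Multiply both sides by $D-\mu$ and take expectations. By Lemma 1.1 only the term $C=V$ remains on the right, so

$$(1)\qquad t-\mu=t^{\,n}\;\mathbb E[(D-\mu)\chi_V].$$

Since $n$ is even, the right side is the same for $t=1$ and $t=-1$. The left side is not, a contradiction. ∎

## III. THE DECISION WHEN $n$ IS ODD

The derivation of (1) did not use the parity of $n$, so it also gives the uniqueness result of [2, Section III].

**Theorem 2** (Parity). *Let $n$ be odd, let the input vector be uniform, and let $A$ be an algorithm for binary consensus that is an $n-1$-strong-equilibrium. Then on every input vector, with probability one, $A$ decides $1$ exactly when an odd number of inputs equal $1$.*

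*Proof.* Adding the two instances of (1) gives $\mu=0$. The instance $t=1$ then reads $\mathbb E[D\chi_V]=1$. Since $D\chi_V\le1$, we have $D=\chi_V$ with probability one. This holds on each input vector, because each has positive probability. Finally, for odd $n$, $\chi_V=1$ exactly when the number of inputs equal to $1$ is odd. ∎

## IV. TWO VARIATIONS OF THE MODEL

This section is not needed for Theorems 1 and 2.

**Biased inputs.** Theorem 1 holds whenever the inputs are independent and each takes both values with positive probability (compare [3, Corollary 3.2]). Lemma 1.1 is unchanged, and the left side of (1) becomes

$$2^n\,\mathbb P(\text{all inputs equal } t)\,(t-\mu).$$

By validity both decisions have positive probability, so $-1<\mu<1$. The left side is therefore positive for $t=1$ and negative for $t=-1$. For even $n$ the right side again does not depend on $t$.

**Validity judged by the true inputs.** One may instead give utility $0$ to a decision that is no node's true input, as in the example utility of [3, Section 2]. Theorem 1 remains true under this convention when, as in [2], the equilibrium inequality is required for each true input vector of the coalition.

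For $n\ge3$, take a coalition $C$ of size $n-1$ whose true input vector $j^*$ contains both values. Every decision is then valid. Letting $C$ prefer $1$, and then $-1$, gives

$$\mathbb E[D\mid I(C)=j]=\mathbb E[D\mid I(C)=j^*]\quad\text{for every } j.$$

Hence $\mathbb E[D\mid I(C)]=\mu$. Every proper subset of $V$ lies in such a $C$, so Lemma 1.1 holds and (1) follows as before.

For $n=2$, a node that holds $-t$ and prefers $t$ earns $1/2$ by pretending $t$. To match this honestly, it must obtain $t$ with probability one when the other node holds $t$. So on unequal inputs the decision must equal the other node's input. This cannot hold for both nodes.

## V. CONCLUSION

With uniform binary inputs, an $n-1$-strong-equilibrium makes the decision uncorrelated with every product of fewer than $n$ inputs. Only the product of all $n$ inputs is left to distinguish the two unanimous input vectors, which validity requires the decision to do. For even $n$ this product takes the same value on both, and no equilibrium exists. For odd $n$ the decision must equal it.
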